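# The Optimal Rate of Deterministic Search in Every Tame Shape Class

Claude

*Autonomous unpublished manuscript*

This paper determines, up to a doubly logarithmic term, how many exact evaluations a deterministic algorithm needs in the worst case to confine the distinguished points of a function of one variable to a set of length $t$. The problem must be invariant under increasing changes of scale on both axes, with finitely many levels held fixed. It must also be *tame*: the functions have a bounded number of pieces, each strictly monotone, constant, or continuous without a plateau. For every such problem, either no progress is possible, or the optimal number of evaluations is
$$a\log_2(1/t)+b\log_\varphi(1/t)+O(\log\log(1/t)),$$
where $\varphi$ is the golden ratio and $a,b$ are nonnegative integers, which we characterize. Neither the remainder nor tameness can be dropped. Among continuous periodic functions without plateaus, the bimodal ones form the largest invariant class whose global maximizer can be located.

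## INTRODUCTION

Kiefer (1953) proved that Fibonacci search is minimax for the maximizer of a unimodal function. Searches of higher order were studied by Kiefer (1957), Booth (1967), Hyafil (1977), and Mathur and Reingold (1996). Sikorski (1982) proved the optimality of bisection for roots, and Traub and Woźniakowski (1980) give the general theory of optimal algorithms. Chazelle and Dobkin (1987) applied Fibonacci search to the bimodal functions that arise from convex polygons.

Veroy (1986) found the minimax strategy for a periodic bimodal function. With period 1 and $\varphi=(1+\sqrt5)/2$, three costs appear in his paper. One extremum takes about $\log_\varphi(1/t)$ evaluations. A method that first finds a root takes about $\log_2(1/t)+\log_\varphi(1/t)$. For both extrema he announces about $2\log_\varphi(1/t)$.

Each of these optimal strategies is derived for a particular class. We treat at once all tame classes that are specified by shape alone, and show that the three costs above are instances of a general law.

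**DEFINITION 1.** Let $I$ be the interval $(0,1)$ or, for functions of period 1, the circle $[0,1)$. Fix a finite, possibly empty, set of real *reference levels*. A *shape problem* is a nonempty set $\mathcal P$ of pairs $(h,s)$, with $h:I\to\mathbb R$ and $s\in I$, such that
$$(h,s)\in\mathcal P\quad\Longrightarrow\quad(\beta\circ h\circ\alpha^{-1},\alpha(s))\in\mathcal P$$
for every orientation-preserving homeomorphism $\alpha$ of $I$ and every increasing homeomorphism $\beta$ of $\mathbb R$ that fixes the reference levels. We call $s$ a *target* of $h$.

Targets may be extrema, roots, or jumps, for example. A function may have several targets, as in the joint search for both extrema.

**DEFINITION 2.** The problem is *tame* if there is a number $B$ with the following property. For each of its functions $h$, the removal of at most $B$ points from $(0,1)$ leaves intervals on each of which $h$ is strictly monotone, or constant, or continuous without a plateau. A *plateau* is a nondegenerate interval on which $h$ is constant.

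A *sample* $D$ is a finite set of points of $I$ with a value recorded at each. Let $U(D)$ be the set of all $s$ such that $(h,s)\in\mathcal P$ for some $h$ that agrees with $D$. Let $N(t)$ be the least $n$ for which some deterministic adaptive algorithm, using at most $n$ evaluations, always ends with $U(D)$ of total length at most $t$. Only evaluations are counted. Throughout,
$$T=\log_2(1/t),\qquad \gamma=\log_\varphi2=1.4404\ldots,$$
and implied constants depend on $\mathcal P$.

The Main Theorem says that a tame shape problem either has $N(t)=\infty$ for all $t<1$, or satisfies
$$(a+b\gamma)T-O(1)\le N(t)\le(a+b\gamma)T+O(\log T)\qquad(t\to0).\tag{1}$$
The integers $a$ and $b$ count the root searches and unimodal searches that an adversary can keep open at the same time. Every pair $(a,b)\ne(0,0)$ arises. For continuous functions without plateaus exactly the pairs with $b\le2$ arise, and a solvable search for their global maximizer always costs $\log_\varphi(1/t)+O(1)$.

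The upper bound borrows three ideas. Our rank is modeled on the mistake trees of Littlestone (1988). The extraction of an ordered configuration from a deep tree goes back to Shelah and Hodges (see Hodges, 1997), and we use the Ramsey theorem of Fioravanti *et al.* (2024). Discounting an interval instead of discarding it comes from search with errors (Rivest *et al.*, 1980) and from Littlestone and Warmuth (1994).

## LIVE GAPS

The points of a sample cut $(0,1)$ into open *gaps*. We write $h(x)$ for the value recorded at $x$. A marked sequence $(y_1,\dots,y_i\mid y_{i+1},\dots,y_n)$ is *admissible* if $y_j=h(x_j)$ for some $(h,s)\in\mathcal P$ and some points
$$x_1<\dots<x_i<s<x_{i+1}<\dots<x_n.$$
Definition 1 gives three properties.

1. A gap is either contained in $U(D)$ or disjoint from it. In the first case it is called *live*. This happens exactly when the sequence of values, marked at the gap, is admissible.
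2. Admissibility depends only on the mark and the *pattern* of the sequence, that is, the order relations of its terms with one another and with the reference levels.
3. Deleting terms preserves admissibility.

A *band* is a reference level or a component of the complement of the set of reference levels. A sequence is *straight* if it lies in one band and is strictly increasing, strictly decreasing, or constant.

**DEFINITION 3.** A shape problem is *blind* if for every $k$ there is a straight admissible sequence with $k$ terms on each side of the mark.

**THEOREM 1.** *If a shape problem is blind, then $N(t)=\infty$ for all $t<1$. Otherwise there is a number $K$ such that no sample has more than $K$ live gaps.*

*Proof.* In the blind case, one band and one of the three directions serve for all $k$. Answer all evaluations according to a fixed function with this band and direction. By properties 1–3, every gap stays live.

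Otherwise, fix $k$ for which Definition 3 fails. If a sample has $K+1$ live gaps, choose a sample point between each two consecutive ones. For large $K$, the pigeonhole principle and the theorem of Erdős and Szekeres (1935) give $2k$ of these points whose values are straight. A live gap lies between the middle two, which is a contradiction. ∎

For a problem that is not blind, $k$ and $K$ keep these meanings below. In particular, $U(D)$ then consists of at most $K$ intervals and finitely many points.

## WITNESSES

**DEFINITION 4.** A *wedge* of size $L$ around a gap consists of sample points $l_1<\dots<l_L$ on its left and $r_L<\dots<r_1$ on its right, such that
$$h(l_1),\ h(r_1),\ h(l_2),\ h(r_2),\ \dots,\ h(l_L),\ h(r_L)$$
is strictly monotone and lies in one band.

The name comes from the wedge alternations in the theory of permutation patterns.

**DEFINITION 5.** A *witness* of type $(a,b)$ and size $L$ is a sample together with $a+b$ disjoint intervals, called *blocks*. Each block contains a live gap and $L$ sample points on each side of it. In $b$ designated blocks these points form a wedge. The *cost* of the type is $a+b\gamma$. A type *occurs* if it has witnesses of every size.

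Suppose the problem is not blind. Then $a+b\le K$ in every witness, so we can define
$$c=\max\{a+b\gamma:\ (a,b)\text{ occurs}\}.$$
The maximizing type is unique because $\gamma$ is irrational. Since there are finitely many types, we can fix $L$ so that
$$\text{every witness of size $L$ has cost at most $c$.}\tag{2}$$

*Comment 1.* Let $s$ be a local maximizer near which $h$ is continuous without a plateau. Choose levels $y_1<\dots<y_{2m}$ just below $h(s)$. Let $l_j$ be the last point before $s$ with value $y_{2j-1}$, and $r_j$ the first point after $s$ with value $y_{2j}$. This gives wedges of every size arbitrarily close to $s$. Minimizers are treated likewise. Hence $(a,b)$ occurs if one function has $a+b$ targets, $b$ of which are such extrema.

*Comment 2.* The live gaps of a witness may come from different functions, so $a+b$ may exceed the number of targets. Let $h$ consist of $2n$ strictly increasing pieces, each entirely below the preceding one, and let the only target be the middle jump. In a sample with $v$ increasing runs, the live gaps between sample points are those following the $u$th run, where $u\le n$ and $v-u\le n$. There are at most $n$ of them, and exactly $n$ when $v=n+1$. There are no wedges of size greater than $2n$. Thus $c=n$.

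## THE LOWER BOUND

Consider the following game $\Gamma_q$ on an open interval $J$. The searcher names points one at a time. Named points that lie in $J$ are *pending*. Whenever there are $q$ pending points $x_1<\dots<x_q$, the adversary replaces $J$ either by its part to the right of $x_1$ or by its part to the left of $x_q$.

This game and the recurrence below belong to the work on higher-order search cited in the Introduction. We include a proof for completeness. Put $\lambda_1=2$ and $\lambda_2=\varphi$, and let $\lambda_4=\psi=1.3247\ldots$ be the real root of $\psi^3=\psi+1$.

**LEMMA 1.** *Let $q\in\{1,2,4\}$. If initially $|J|>t\lambda_q^n$, the adversary can keep $|J|>t$ for $n$ moves.*

*Proof.* By scaling, take $t=1$. A searcher who can force $|J|\le1$ from some position can do so, in as many moves, from any subinterval with the pending points it contains. He plays an imaginary game on the larger interval. When that game requires a cut, he copies the real adversary if all $q$ pending points are in the real interval. Otherwise one of the two cuts retains the whole real interval, and he takes that cut.

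Let $M_n$ be the supremum of the initial lengths from which the searcher wins in $n$ moves. Then $M_n=1$ for $n<q$. For $n\ge q$, follow a winning strategy until $q$ points are pending, and put $i=\lceil q/2\rceil$.

The two sides of $x_i$ contain $i-1$ and $q-i$ pending points. Each side survives one of the cuts, so each can be won in $n-q$ further moves. Counting the moves needed to place their pending points, we obtain
$$M_n\le M_{n-q+i-1}+M_{n-i}.$$
Induction gives $M_n\le\lambda_q^n$. ∎

**THEOREM 2.** *If type $(a,b)$ occurs in a shape problem, then $N(t)\ge(a+b\gamma)T-O(1)$.*

*Proof.* Put $m=a+b\ge1$, and consider an algorithm making at most $n$ evaluations, at distinct points.

*Separating the blocks.* Take a witness of very large size. In each of its $a$ ordinary blocks keep $2^n$ points on each side. Then treat the wedges in turn. The values of a wedge are strictly monotone, and the number of values kept so far is bounded in terms of $m$ and $n$. We can therefore keep $2^n+m$ consecutive pairs $(l_j,r_j)$ whose values span a closed interval containing no value kept earlier. This interval lies between the two values of at most one pair of each earlier wedge. Discard those pairs.

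Every block retains at least $2^n$ points on each side. Renumber them $l_j,r_j$ from the outside inward. For each pair of a wedge, the closed interval between $h(l_j)$ and $h(r_j)$ now contains no other kept value and no reference level. Consequently:

(∗) In a selection of kept points that uses at most one point of each pair, replacing the wedge values $h(r_j)$ by $h(l_j)$ does not change the pattern.

*Answering.* Divide $I$ into $m$ equal parts, corresponding in order to the blocks. The adversary plays $\Gamma_2$ in the parts that correspond to wedges and $\Gamma_1$ in the others. After making any required cut, he gives the new point an index in $\{1,\dots,2^n\}$. Within each part he maintains three rules:

- the indices are distinct;
- on each side of $J$ they increase toward $J$;
- the pending point, if there is one, has the largest index.

A point that ceases to be pending becomes the innermost on its side, so the old indices continue to obey the rules. The new point can always be inserted at a suitable place in their order. Choosing the middle of the available range of indices leaves room for $n$ insertions.

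In an ordinary part, a point of index $j$ receives the answer $h(l_j)$ or $h(r_j)$, according to its side of $J$. In a wedge part it always receives $h(l_j)$.

*Liveness.* At the end, let $s$ be an unevaluated point of the interval $J$ of some part. Assign the pending point of that part to its side of $s$, and assign all other pending points to the left. By (∗), the answers marked at $s$ have the pattern of a subsequence of the witness, marked at the live gap of the corresponding block. Hence $s\in U(D)$.

For small $t$, let $n_i$ be the largest integer with $t\lambda^{n_i}<1/m$, where $\lambda\in\{2,\varphi\}$ belongs to the game in part $i$. If $n=\sum n_i$, some part $i$ receives at most $n_i$ evaluations. By Lemma 1 its interval remains longer than $t$. Thus $N(t)>\sum n_i=(a+b\gamma)T-O(1)$. ∎

## THE RANK OF A GAP

A *state* is a pair $(D,g)$, where $g$ is a live gap of $D$. The state $(D',g')$ *refines* it if $D'\supseteq D$ and $g'\subseteq g$. Two adjacent gaps are regarded as having one sample point between them.

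**DEFINITION 6.** Let $\mathcal A$ be a family of states, and let $q\in\{1,2\}$. Every state of $\mathcal A$ has *$q$-rank* at least 0. It has $q$-rank at least $r+1$ if it has refinements $(D',g')$ and $(D',g'')$ in $\mathcal A$, both of $q$-rank at least $r$, with at least $q$ points of $D'$ between $g'$ and $g''$. The *rank* of a live gap is its 2-rank in the family of all states.

Two facts are immediate.

**(R1)** Refinement within $\mathcal A$ does not increase the $q$-rank.

**(R2)** Suppose a state has finite $q$-rank $r$. If two of its refinements have the same sample and both have $q$-rank $r$, then fewer than $q$ sample points lie between their gaps.

We use the following consequence of the Ramsey theorem for pairs of Fioravanti *et al.* (2024). Color the ancestor–descendant pairs of a sufficiently deep complete binary tree with a given finite number of colors. Then there is a complete subtree of any prescribed depth, with the relations of left and right descendant preserved, in which all left pairs have one color and all right pairs have one color.

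**LEMMA 2.** *Suppose the problem is not blind. For every $m$ there is $d(m)$, independent of $\mathcal A$, with the following property. A state $(D,g)$ of $q$-rank at least $d(m)$ has a refinement $(D',g')\in\mathcal A$ with a wedge of size $m$ around $g'$ that lies in $g$.*

*If $q=2$, one can also give each wedge point $z$ a companion $z'>z$ in $D'$, so that the intervals $[z,z']$ are disjoint from one another and from $g'$, and all the differences $h(z')-h(z)$ have the same sign in $\{-,0,+\}$.*

*Proof.* We may assume $m\ge k$. Unfolding Definition 6 gives a deep binary tree. At each node $v$, choose a sample point $z_v$ between the gaps of its two children, and let $y_v$ be its value. If $q=2$, choose two such points $z_v<z'_v$. All points chosen in the left subtree lie to the left of these, and all points chosen in the right subtree lie to their right.

Color a pair $(v,w)$, where $v$ is the ancestor, by the sign of $y_w-y_v$, the band of $y_v$, and, if $q=2$, the sign of $h(z'_v)-h(z_v)$. Pass to a deep subtree as above and ignore its last level. The band and the companion sign are now constant. The sign of $y_w-y_v$ is a constant $\sigma$ for left descendants and a constant $\sigma'$ for right descendants.

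If $\sigma=0$, then a node, its left child, and that child's right child have equal values, so $\sigma'=0$. The converse is symmetric. Hence either $\sigma=-\sigma'$ or $\sigma=\sigma'\ne0$.

Follow a path through $2m$ nodes of the subtree, turning alternately right and left. Continue down the original tree to a final state $(D',g')$. The chosen points form a nested system $l_1,r_1,\dots,l_m,r_m$ around $g'$. If $\sigma=-\sigma'$, their values read from left to right are straight, contrary to $m\ge k$. Therefore $\sigma=\sigma'\ne0$, and they form a wedge. ∎

We say that $h$ *ascends* a level $y$ on an interval if $h(x)<y<h(x')$ for some $x<x'$ in the interval. *Descends* is defined likewise.

**LEMMA 3.** *The following statements, and their analogues for descent, hold for continuous $h$.*

(i) *If $h$ ascends $y$, it takes arbitrarily long strictly increasing sequences of values arbitrarily close to $y$, both above and below $y$.*

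(ii) *If $h$ is not constant on $[x,x']$ and $h(x)\le h(x')$, then it ascends levels arbitrarily close to $h(x)$ there.*

(iii) *If $h$ ascends the same level on both sides of a target, the problem is blind.*

*Proof.* For (i), choose increasing levels in $(h(x),h(x'))$ and take the first point after $x$ at which each is attained.

For (ii), if $h$ exceeds $h(x)$ somewhere, it ascends the levels just above $h(x)$. Otherwise it falls below $h(x)$ and returns, and so ascends the levels just below.

For (iii), the levels ascended on both sides form an open set, so one of them is not a reference level. Apply (i) below this level on the left and above it on the right. ∎

The next theorem is the only place in the proof of (1) where tameness is used.

**DETECTING THEOREM.** *In a tame shape problem that is not blind, the ranks of all live gaps are bounded by a constant $R$.*

*Proof.* Otherwise Lemma 2 gives a wedge of size $k+2B+2$, with companions, around a live gap. Take $(h,s)\in\mathcal P$ that agrees with the sample and has $s$ in this gap. Changing the signs of all values and levels if necessary, assume that $h(l_1)<h(r_1)<h(l_2)<\cdots$. The band of the wedge is an open interval. Let $j$ range over the $B+1$ numbers $k+1,k+3,\dots,k+2B+1$.

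Suppose first that $h(z')\ge h(z)$ for all wedge points. The intervals $[r_{j+1},r'_j]$ are disjoint, so one of them lies within a single piece of $h$. We have
$$r_{j+1}<r_j<r'_j,\qquad h(r_{j+1})>h(r_j),\qquad h(r_j)\le h(r'_j).$$
The piece is thus neither strictly monotone nor constant, so it is continuous without a plateau. By Lemma 3, $[r_j,r'_j]$ contains $k$ points with strictly increasing values as close to $h(r_j)$ as we wish. Preceded by $l_1,\dots,l_k$, they give a straight admissible sequence with $k$ terms on each side. This is a contradiction.

Suppose next that $h(z')<h(z)$. One of the disjoint intervals $[l_j,l_{j+1}]$ lies within a single piece. That piece is continuous, since $h(l'_j)<h(l_j)<h(l_{j+1})$. Hence $[l_j,l'_j]$ contains $k$ points with strictly decreasing values close to $h(l_j)$. Followed by $r_k,\dots,r_1$, they give the same contradiction. ∎

## TRACKING A SINGLE GAP

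In this section and the next, the problem is tame and not blind, $t$ is small, and $\theta=1/T$.

Let $G$ be a live gap of rank $\rho$ in a sample $D_0$. For samples containing $D_0$ we use the following terms.

- A *core* is a live gap in $G$ of rank $\rho$.
- A core is *plain* if no wedge of size $L$ around it lies in $G$.
- The *grade* of a plain core is its 1-rank in the family of all plain cores of all samples containing $D_0$.
- A gap in $G$ is *near* if fewer than $2L$ sample points lie between it and some core. In particular, cores are near.

By (R2) there are at most two cores at any time, and if there are two they are adjacent. By (R1), every core lies in a core of each earlier sample containing $D_0$. The same is true of plain cores. By Lemma 2, all grades are less than $d(L)$.

We place a mass on $G$, initially of density 1. To *discount* a part of $G$ is to multiply the density there by $\theta$. While a plain core exists, we use halving steps. When there is a core but no plain core, we use golden steps. When there is no core, tracking stops. Evaluations outside $G$ may take place between steps.

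*Halving step.* Evaluate at a new point $z\in G$ such that each side of $z$ carries at most the fraction $\frac12+\theta$ of the mass. If a plain core remains, call the leftmost plain core of highest grade the *leader*, and discount the side of $z$ that does not contain it.

*First golden step.* Evaluate at any new point of $G$ and call it the *pivot*. Let $W$ be $\varphi$ times the total mass.

*Later golden steps.* The masses on the two sides of the pivot are at most $W$ and $W/\varphi$, in some order. Evaluate at a new point $z$ on the side with bound $W$. Choose $z$ so that the mass between it and the pivot is at most $(\varphi^{-2}+\theta)W$, and the mass beyond it is at most $(\varphi^{-1}+\theta)W$. The two points cut $G$ into three parts. By (R2), one of the outer parts contains no core. Discount that part, take as the new pivot the one of the two points that does not bound it, and replace $W$ by $(\varphi^{-1}+4\theta)W$.

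In terms of the old $W$, the new sides have masses at most $(\varphi^{-1}+\theta)W$ and $(\varphi^{-2}+2\theta)W$. The required bounds are therefore preserved.

After $n_1$ halving steps and $n_2$ golden steps, the *progress* is $p=n_1+n_2/\gamma$.

**LEMMA 4.** *There is $H=O(\log T)$, independent of $D_0$ and $G$, such that whenever a core exists and $n_1+n_2\le5T$, the near gaps have total length at most $2^{H-p}|G|$.*

*Proof.* Every halving step, except possibly the last, multiplies the mass by at most $\frac12+2\theta$. During the golden steps the mass is at most $\varphi W$. Hence the total mass is at most
$$2\varphi^3(1+7\theta)^{n_1+n_2}\,2^{-n_1}\varphi^{-n_2}|G|\le9e^{35}\,2^{-p}|G|.\tag{3}$$

Let $x$ be a point of a near gap, with fewer than $2L$ sample points between it and the core $g$. We count the discounts applied to $x$.

A golden step never discounts a part containing $g$. If it discounts $x$, the point bounding the discounted part lies between $x$ and $g$. No point plays this role twice, so there are fewer than $2L$ such steps.

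To each halving step that has a leader, attach the pair
$$(\text{highest grade},\ \text{number of plain cores of that grade}).$$
By (R2), a plain core later contains at most one plain core of its own grade. Together with (R1), this shows that the pair never increases lexicographically, and that the leaders are nested while the pair is constant. These steps thus fall into at most $2d(L)$ runs with nested leaders.

If a step in a run discounts $x$, its point $z$ lies between $x$ and the last leader of that run. When that leader is chosen, it is equal or adjacent to the core containing $g$. So there are at most $2L$ such points $z$ in the run.

Altogether $x$ is discounted at most $E=2L(2d(L)+1)$ times, and the density at $x$ is at least $T^{-E}$. By (3), we may take $H=\lceil\log_2(9e^{35}T^E)\rceil$. ∎

## OPTIMAL SEARCH ALGORITHM

Tracking may leave behind live gaps of lower rank, and restarting to deal with them costs $O(\log T)$ evaluations each time. We therefore let a gap of lower rank wait until it is much longer than the cores. While it waits, it supplies an extra block of a witness without using any evaluations. By (2), the tracking then costs less than $c$ per halving, and the saving pays for the restart.

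Put
$$C=2LK+\gamma K(H+2),\qquad\Delta=\left\lceil\frac{C+c}{2-\gamma}\right\rceil.$$
Both are $O(\log T)$. Call a gap *long* if its length exceeds $t/K$. Whenever a long live gap exists, define
$$\Phi(D)=\max\{\,|g|\,2^{\Delta\operatorname{rank}(g)}:\ g\text{ a long live gap of }D\,\}.$$
By (R1), further evaluations never increase $\Phi$.

**Given:** a tame shape problem that is not blind, and a small $t>0$.

**Goal:** a sample $D$ with $|U(D)|\le t$.

**A1:** Start with the empty sample.

**A2:** Put $\Phi_0=\Phi(D)$ and $j=0$. In each long live gap, evaluate at $L$ *guard points* within $t/(3K)$ of each end. Let $G_1,\dots,G_m$ be those of the resulting middle gaps that are live. Start a new tracking procedure in each.

**A3:** Increase $j$ by 1. For each $i$ in turn, take steps in $G_i$ until its progress is at least $H+j$ or it has no core.

**A4:** If no long live gap remains, stop.

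**A5:** If $\Phi(D)\le2^{-j}\Phi_0$, go to A3. Otherwise go to A2.

*Comment 3.* The algorithm uses liveness, ranks, and grades, all of which are determined by $\mathcal P$ and the sample. We make no claim about the work needed to compute them.

**THEOREM 3.** *The algorithm stops with $|U(D)|\le t$ after at most $cT+O(\log T)$ evaluations.*

*Proof.* When it stops there are at most $K$ live gaps, none of them long, so $|U(D)|\le t$.

Call an execution of A3 a *round*, and call an execution of A2 with the rounds that follow it a *stage*. Initially $\Phi\le2^{\Delta R}$, and $\Phi>t/K$ whenever it is defined. A stage that reaches round $\tau$ has reduced $\Phi$ by a factor of at least $2^{\tau-1}$. Summing over the stages,
$$\sum(\tau-1)\le T+\Delta R+\log_2K.\tag{4}$$
In particular, for small $t$ every stage has at most $2T$ rounds. No progress then exceeds $3T$, and no tracking procedure takes more than $5T$ steps. Lemma 4 therefore gives the following.

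(∗∗) If $G_i$ has a core at the end of round $j$, its near gaps have total length at most $2^{-j}|G_i|$.

*The cost of a stage.* Consider a stage with $\tau$ rounds. At the end of round $j$, put $c_{ij}=1$ if $G_i$ has a plain core, $c_{ij}=\gamma$ if it has a core but no plain core, and $c_{ij}=0$ otherwise. In the first case a core and the guard points form a block. In the second case a core and its wedge form a wedge block. These blocks are disjoint, so (2) gives
$$\sum_ic_{ij}\le c.\tag{5}$$

Suppose $G_i$ has a plain core at the end of exactly $j_1$ rounds, and a core at the end of exactly $j_2$ rounds. Then $n_1\ge j_1$, and its final progress is at most $H+j_2+2$. The number of its steps is
$$n_1+n_2=\gamma p-(\gamma-1)n_1\le j_1+\gamma(j_2-j_1)+\gamma(H+2)=\sum_jc_{ij}+\gamma(H+2).$$
Including the guard points, the stage uses at most
$$C+\sum_{j=1}^{\tau}\sum_ic_{ij}\tag{6}$$
evaluations.

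*The saving before a restart.* Suppose the stage ends with a return to A2. Then some long live gap $w$ satisfies $|w|2^{\Delta\operatorname{rank}(w)}>2^{-\tau}\Phi_0$. It lies in some $G_i$, of initial rank $\rho_i$. Since $\Phi_0\ge|G_i|2^{\Delta\rho_i}$,
$$|w|>2^{\Delta(\rho_i-\operatorname{rank}(w))-\tau}|G_i|.$$
If $\operatorname{rank}(w)=\rho_i$, then $w$ is a core, and this contradicts (∗∗). Hence $|w|>2^{\Delta-\tau}|G_i|$. In particular, $\tau>\Delta$.

Let $j$ be one of the last $\Delta$ rounds, and let $w_j$ be the live gap containing $w$ at the end of that round. Then $|w_j|>2^{-j}|G_i|$. There are two cases.

- If $G_i$ has a core at that time, then $w_j$ is not near, by (∗∗). At least $2L$ sample points separate it from the core. These points and the guard points give two disjoint blocks, of total cost 2, in place of one block of cost at most $\gamma$.
- If $G_i$ has no core, then $w_j$ and the guard points give one additional block, of cost 1.

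In both cases, (2) improves (5) to $\sum_ic_{ij}\le c-(2-\gamma)$. By (6), the stage uses at most
$$C+c\tau-(2-\gamma)\Delta\le c(\tau-1)$$
evaluations.

Every such stage has $\tau\ge2$, so by (4) the algorithm stops. The last stage uses at most $c(\tau-1)+c+C$ evaluations. By (4), the total is at most $c(T+\Delta R+\log_2K)+c+C=cT+O(\log T)$. ∎

## THE COST OF A TAME PROBLEM

**MAIN THEOREM.** *Let $\mathcal P$ be a tame shape problem. If it is blind, then $N(t)=\infty$ for all $t<1$. Otherwise, let $(a,b)$ be the type of largest cost that occurs. Then, as $t\to0$,*
$$-O(1)\ \le\ N(t)-a\log_2\frac1t-b\log_\varphi\frac1t\ \le\ O\!\left(\log\log\frac1t\right).$$
*Every pair of nonnegative integers $(a,b)\ne(0,0)$ arises in this way.*

*Proof.* Everything except the last statement is contained in Theorems 1–3.

For the last statement, take the reference levels $2,3,\dots,2(a+b)+2$. Let $h$ consist of $a+b$ consecutive continuous pieces, the $i$th with values in $(2i,2i+2)$. Let $a$ specified pieces be strictly increasing and cross their level $2i+1$ at a target. Let the others be strictly unimodal, with their interior maximizers as targets.

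Type $(a,b)$ occurs by Comment 1. A value outside the range of a piece tells on which side that piece lies. So $a$ bisections and $b$ golden section searches solve the problem with $(a+b\gamma)T+O(1)$ evaluations. ∎

## EXTREMA OF CONTINUOUS FUNCTIONS

**THEOREM 4.** *For shape problems whose functions are continuous and have no plateau, the pairs that arise in the Main Theorem are exactly the pairs $(a,b)\ne(0,0)$ with $b\le2$.*

*Proof.* Suppose a witness of size 2 has three wedges. We show that the problem is blind. Take $(h,s)\in\mathcal P$ that agrees with the witness and has $s$ in the live gap of the middle wedge. We may assume that $h(l_1)<h(r_1)<h(l_2)<h(r_2)$ in that wedge.

The left wedge contains points $x<x'$ with $h(x)>h(x')$. The right wedge contains points $z<z'$ with $h(z)<h(z')$. Let $\mu$ and $\nu$ be the minima of $h$ on $[x,l_1]$ and $[r_1,z']$. Both are at most $h(r_1)$.

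To the left of $s$, the function descends the levels in $(\mu,h(x))$ and ascends those in $(\mu,h(l_2))$. To the right, it descends those in $(\nu,h(r_2))$ and ascends those in $(\nu,h(z'))$. If $\mu\le\nu$, the levels just above $\nu$ are ascended on both sides. Otherwise the levels just above $\mu$ are descended on both sides. By Lemma 3, the problem is blind.

Conversely, let $b\le2$, and take the reference levels $1,\dots,a+1$. Let $h$ be continuous, strictly increasing with values above $a+1$ on $(0,s]$, strictly decreasing on $[s,r]$, and strictly increasing with values below 1 on $[r,1)$. The targets are the solutions of $h=1,\dots,a$, together with $b$ specified ones among $s$ and $r$. Type $(a,b)$ occurs by Comment 1.

Each level crossing can be found by bisection. For $x<x'$, we have $s<x'$ if $h(x')<1$ or $h(x)\ge h(x')$, and $s>x$ otherwise. So golden section search finds $s$, and symmetrically $r$. ∎

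**THEOREM 5.** *Consider a shape problem whose functions are continuous and have no plateau, and whose targets are global maximizers. Either it is blind, or*
$$N(t)=\log_\varphi(1/t)+O(1).$$
*On the circle, the second alternative holds if and only if every function is bimodal, that is, strictly increasing on one arc and strictly decreasing on the complementary arc.*

*Proof.* Suppose the problem is not blind. The lower bound follows from Comment 1 and Theorem 2. For a target $s$ we claim that
$$x<x'<s<y\ \text{ and }\ h(x)>h(y)\quad\Longrightarrow\quad h(x')>h(x).\tag{7}$$
Otherwise, by Lemma 3(ii), $h$ descends a level greater than $h(y)$ on $[x,x']$. This level is less than $h(s)$, so it is also descended on $(s,y]$, contrary to Lemma 3(iii). The mirror image of (7) holds as well.

Evaluate at $k$ points within $t/4$ of each end of $(0,1)$. Let $u<u'$ be later sample points between the two groups. Suppose there is a live gap between the left group and $u$, and another between $u'$ and the right group.

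Take $x$ in the left group and $y$ in the right group. If $h(y)>h(x)$, two applications of the mirror image of (7) to the first gap give $h(u)>h(u')>h(y)$. Then (7), applied to the second gap, gives $h(u')>h(u)$, which is absurd. The case $h(x)>h(y)$ is symmetric. So all $2k$ values in the two groups are equal, contrary to the choice of $k$.

Thus any two points between the groups exclude one of the two outer parts. Golden section search now reduces the remaining interval to length $t/2$ in $\log_\varphi(1/t)+O(1)$ evaluations.

On the circle, rotate a global minimizer to 0. Then $h$ ascends all levels strictly between its extreme values on $(0,s)$, and descends them on $(s,1)$. If $h$ is not strictly decreasing on $(s,1)$, it ascends one of these levels there, and the problem is blind. The same conclusion follows if $h$ is not strictly increasing on $(0,s)$. Conversely, a class of bimodal functions is searched by the algorithm of Veroy (1986), so it is not blind. ∎

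*Comment 4.* For the joint search for both extrema of a periodic bimodal function, Theorem 2 and two separate searches give $N(t)=2\log_\varphi(1/t)+O(1)$, in agreement with Veroy's announcement. By Theorem 4, no solvable shape problem for continuous functions without plateaus involves a third Fibonacci search.

## THE REMAINDER AND TAMENESS ARE NEEDED

*The remainder.* Take the reference level 0. Let $h$ be a negative constant to the left of $s$ and a positive constant to the right, except that its values at $s$ and at one other point are arbitrary. This problem is tame.

An admissible sequence with two terms on each side contains both signs. Hence the problem is not blind and has no wedge of size 2 around a live gap. Two blocks of size 2 would put four points between two live gaps, with at least three values positive and at least three negative. Thus $(a,b)=(1,0)$.

Now apply the volume argument for search with one lie (Rivest *et al.*, 1980). Run an algorithm with $n$ distinct evaluations on all $2^n$ sequences of answers $\pm1$. Almost every $s$ belongs to $U(D)$ for at least $n+1$ of them: the truthful sequence and the $n$ sequences with one false answer. Success therefore requires $2^nt\ge n+1$, and so
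$$N(t)\ge T+\log_2T.$$
The order of the remainder in the Main Theorem cannot be improved.

*Tameness.* Take the reference levels 0 and 1. Let $(h,s)\in\mathcal P$ if $h$ omits these levels and, on the preimage of each of the three open bands, is strictly increasing to the left of $s$ and strictly decreasing to the right.

The adversary can play $\Gamma_4$. He keeps the pending points in different bands, each with the highest value of its band. Within each band he keeps the values outside $J$ increasing toward $J$. A new point that is not pending after the move receives a value fitted into the first band. A new pending point receives a new highest value in a band that has no other pending point. Every unevaluated point of $J$ remains a possible target, so Lemma 1 gives $N(t)\ge\log_\psi(1/t)-O(1)$.

Conversely, two of any four points $x_1<\dots<x_4$ have values in the same band. Comparing them shows that $s\ge x_1$ or that $s\le x_4$. Put $u=1/\psi$, so that $u^2+u^3=u+u^5=1$, and evaluate at $u^4,u^3,u^2,u$. We may then retain either $[0,u]$ or $[u^5,1]$, each of length $u$. After rescaling, and reflecting in the second case, the retained interval contains the evaluated points $u^3,u^2,u$ or $u^4,u^2,u$. One more evaluation restores the configuration. Hence
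$$N(t)=\log_\psi(1/t)+O(1)=(2.4649\ldots)\,T+O(1).$$
The only numbers $a+b\gamma$ in $[2,3)$ are $2$, $2.4404\ldots$, and $2.8808\ldots$. The Main Theorem therefore fails without tameness.

## REFERENCES

BOOTH, R. S. (1967), Location of zeros of derivatives, *SIAM J. Appl. Math.* **15**.

CHAZELLE, B., AND DOBKIN, D. P. (1987), Intersection of convex objects in two and three dimensions, *J. Assoc. Comput. Mach.* **34**, 1–27.

ERDŐS, P., AND SZEKERES, G. (1935), A combinatorial problem in geometry, *Compositio Math.* **2**, 463–470.

FIORAVANTI, S., HANNEKE, S., MORAN, S., SCHEFLER, H., AND TSUBARI, I. (2024), Ramsey theorems for trees and a general "private learning implies online learning" theorem, arXiv:2407.07765.

HODGES, W. (1997), "A Shorter Model Theory," Cambridge Univ. Press, Cambridge.

HYAFIL, L. (1977), "Optimal Search for the Zero of the $(n-1)$st Derivative," IRIA/LABORIA report.

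KIEFER, J. (1953), Sequential minimax search for a maximum, *Proc. Amer. Math. Soc.* **4**, 502–506.

KIEFER, J. (1957), Optimum sequential search and approximation methods under minimum regularity assumptions, *J. Soc. Indust. Appl. Math.* **5**, 105–136.

LITTLESTONE, N. (1988), Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm, *Machine Learning* **2**, 285–318.

LITTLESTONE, N., AND WARMUTH, M. K. (1994), The weighted majority algorithm, *Inform. and Comput.* **108**, 212–261.

MATHUR, A., AND REINGOLD, E. M. (1996), Generalized Kraft's inequality and discrete $k$-modal search, *SIAM J. Comput.* **25**, 420–447.

RIVEST, R. L., MEYER, A. R., KLEITMAN, D. J., WINKLMANN, K., AND SPENCER, J. (1980), Coping with errors in binary search procedures, *J. Comput. System Sci.* **20**, 396–404.

SIKORSKI, K. (1982), Bisection is optimal, *Numer. Math.* **40**, 111–117.

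TRAUB, J. F., AND WOŹNIAKOWSKI, H. (1980), "A General Theory of Optimal Algorithms," Academic Press, New York.

VEROY, B. S. (1986), An optimal algorithm for search of extrema of a bimodal function, *J. Complexity* **2**, 323–332.
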